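# Exact Reachability of the State Covariance and an Obstruction at the Fourth Moment for Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly, boundary included, the terminal state covariances that an $n$-dimensional linear time-varying system with additive noise can reach with finite expected energy. The coefficients are deterministic, the disturbance need only be square-integrable, and the information of the controller is any filtration that the control does not affect. The description consists of one linear equation and, at each of at most $n$ times, a matrix inequality, a rank bound, and an integral test. The integral test has no algebraic substitute: for smooth planar systems, the directions in which the terminal variance can vanish may form any countable union of closed sets. For Gaussian data, full state information, and randomized controls, we also give a necessary and sufficient condition for the reachable moments of orders up to $r\ge4$ to have a semialgebraic closure.

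## 1 Introduction

Covariance control began with the assignment of stationary covariances by feedback [1], and was later developed into a theory of steering over a finite horizon. A controllable time-invariant system can be steered between any two positive definite covariances, whatever the noise channel [2, 3, 4]. Singular targets are more delicate, since they may require infinite energy [5].

The closest earlier work is that of Liu and Tsiotras [6]. They described the reachable covariances of discrete-time systems under randomized controls by projected matrix inequalities [6, Theorem 3]. In continuous time, they obtained an upper bound [6, Theorem 5] and characterized controllability between positive definite covariances [6, Theorem 7]. They left two questions open: what is the exact reachable set in continuous time, and do higher moments admit a similar description?

Since then, Liu, Zhang, and Tsiotras [7] have found the continuous-time reachable set for noise-free systems with linear feedback and a positive definite initial covariance. Necessary conditions for discrete-time systems with noise preview appear in [8]. Concerning higher moments, it is observed in [9] that affine policies cannot assign all of them. To our knowledge, neither question has been answered for noisy time-varying systems.

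*Contributions:* First, we determine the exact set of covariances reachable with finite energy (Theorem 1 and Corollary 1). No controllability, smoothness, nondegeneracy, or randomization is assumed. The theorem covers both time domains, colored disturbances, and any information pattern that does not depend on the control. Second, we determine which sets of rank-one boundary points occur for planar systems that are controllable on every terminal interval (Theorem 2). Third, we extend the controllability criterion of [6] to singular targets (Theorem 3). Fourth, for Gaussian data, full state information, and randomized controls, we find exactly when the projected conditions of [6] extend, up to closure, to moments of order four and higher (Theorem 4). When they do not, no finite system of polynomial inequalities describes the reachable moments.

Section 2 states the problems. Sections 3 and 4 treat the covariance and the higher moments, and Section 5 works out an example. Three auxiliary lemmas are proved in the Appendix.

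## 2 Problem Formulation

Our main object is the system
$$
dx(t)=A(t)x(t)\,dt+B(t)u(t)\,dt+D(t)\,dw(t),\qquad 0\le t\le T, \tag{1}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^p$, and deterministic coefficients $A\in L^1$ and $B,D\in L^2$. With respect to an underlying filtration, $w$ is a martingale with $\mathbb E[w(t)w(t)^{\mathsf T}]=tI$, and $x(0)$ is measurable at time $0$ and has covariance $\Sigma_0\succeq0$. Let $\Phi$ be the state transition matrix of $A$, let $x^0$ be the solution with $u=0$, and put $\bar D(t)\triangleq\Phi(T,t)D(t)$.

With $\xi=x^0(T)$ and $b(t)=\Phi(T,t)B(t)$, the terminal state is
$$
X^u=\xi+\int_0^T b(t)u(t)\,dt. \tag{2}
$$
We study (2) for an **arbitrary** square-integrable random vector $\xi$ and an arbitrary deterministic $b\in L^2([0,T];\mathbb R^{n\times p})$. The information of the controller is a fixed complete, right-continuous filtration $(\mathcal F_t)$. A control is *admissible* if it is progressively measurable and $\mathbb E\int_0^T|u|^2dt<\infty$. We say that (1) has *full state information* if $(\mathcal F_t)$ lies between the filtration generated by $x^0$ and the underlying one. A controller that measures $x$ and stores its own inputs knows $x^0$.

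The discrete-time system
$$
x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,T-1, \tag{3}
$$
is also of the form (2). Take $b(t)=A_{T-1}\cdots A_{k+1}B_k$ and $\mathcal F_t=\mathcal F_k$ on $[k,k+1)$, and set $u_k=\int_k^{k+1}u\,dt$. Colored noise, delays, and the joint state at several times are covered by other choices of $\xi$, $b$, and $(\mathcal F_t)$.

**Problem 1.** Determine $\mathcal R\triangleq\{\operatorname{Cov}X^u: u\text{ admissible}\}$.

**Problem 2.** Decide when $\mathcal R$ contains every positive semi-definite matrix.

**Problem 3.** Decide when the reachable moments up to a given order have a description like that of the covariance.

The following notation is used throughout. The reachability Gramian is $G(t)\triangleq\int_t^Tbb^{\mathsf T}ds$. A vector $v$ lies in $\ker G(t)$ if and only if $v^{\mathsf T}b=0$ almost everywhere on $[t,T]$. Hence $\ker G(t)$ is nondecreasing and right-continuous in $t$. Denote its jump times by $t_1<\dots<t_m\le T$, where $m\le n$, and put $t_0=0$. Its successive values are
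$$
\mathcal N_0\subsetneq\mathcal N_1\subsetneq\dots\subsetneq\mathcal N_m=\mathbb R^n,\qquad \mathcal N_j\triangleq\ker G(t_j).
$$
Let $P_j$ be the orthogonal projection onto $\mathcal N_j$. The control has no effect on $P_jX^u$ after time $t_j$.

For $j\ge1$, let $\mathbb E_j$ be the conditional expectation given $\mathcal F_{t_j-}\triangleq\sigma(\bigcup_{s<t_j}\mathcal F_s)$, and let $\mathbb E_0=\mathbb E$. Define
$$
\xi_j\triangleq\mathbb E_j\xi,\qquad W_j\triangleq\operatorname{Cov}(\xi-\xi_j),\qquad W(t)\triangleq\operatorname{Cov}\big(\xi-\mathbb E[\xi\mid\mathcal F_t]\big).
$$
For $j\ge1$, let $\mathcal H_j$ be the Hilbert space of centered, square-integrable, $\mathcal F_{t_j-}$-measurable scalar random variables. We write $M^+$ for the Moore–Penrose inverse, $\operatorname{cl}$ for closure, $\operatorname{ri}$ for relative interior, and $s_\pm=\max(\pm s,0)$.

## 3 The State Covariance

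We first solve Problem 1 for the model (2) and specialize the answer to (1). We then examine the boundary of the reachable set, and finally solve Problem 2 for (1) with full state information and $\Sigma_0\succ0$.

### 3.1 Reachability of the State Covariance

Given a symmetric matrix $\Sigma$, put
$$
S_j\triangleq P_j(\Sigma-W_j)P_j,\qquad j=0,\dots,m.
$$
For $j\ge1$, let the columns of $Z_j$ be a basis of any complement of $\mathcal N_{j-1}\cap\ker S_j$ in $\mathcal N_j\cap\ker S_j$. Since $\operatorname{range}Z_j\cap\mathcal N_{j-1}=\{0\}$, we may define
$$
Q_j(t)\triangleq Z_j\big(Z_j^{\mathsf T}G(t)Z_j\big)^{-1}Z_j^{\mathsf T},\qquad t_{j-1}\le t<t_j.
$$
If the complement is trivial, we set $Q_j=0$.

**Theorem 1.** *For the model (2), a symmetric matrix $\Sigma$ belongs to $\mathcal R$ if and only if $S_0=0$ and the following hold for $j=1,\dots,m$.*

*i) $S_j\succeq0$.*

*ii) $\operatorname{rank}S_j\le\dim\mathcal H_j$.*

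*iii) $\displaystyle\int_{t_{j-1}}^{t_j}\operatorname{trace}\Big[b(t)^{\mathsf T}Q_j(t)\big(W(t)-W_j\big)Q_j(t)b(t)\Big]dt<\infty.$*

*The equivalence holds for every choice of the matrices $Z_j$.*

**Proof:** For every admissible $u$, we have $P_jX^u=P_j\xi+\int_0^{t_j}P_jbu\,dt$. The integral is zero for $j=0$ and is $\mathcal F_{t_j-}$-measurable for $j\ge1$. Therefore
$$
P_jX^u=P_j\mathbb E_jX^u+P_j(\xi-\xi_j). \tag{4}
$$
The two terms are uncorrelated, so
$$
P_j\big(\operatorname{Cov}X^u-W_j\big)P_j=\operatorname{Cov}(P_j\mathbb E_jX^u). \tag{5}
$$

Suppose first that $\operatorname{Cov}X^u=\Sigma$. By (5), $S_0=0$, and for $j\ge1$ the matrix $S_j$ is a Gram matrix of elements of $\mathcal H_j$. This gives i) and ii). Moreover, $Z_j^{\mathsf T}\mathbb E_jX^u$ has zero covariance, so it equals a constant $\kappa$. Thus
$$
\eta\triangleq\int_{t_{j-1}}^{t_j}Z_j^{\mathsf T}bu\,dt=\kappa-Z_j^{\mathsf T}\Big(\xi_j+\int_0^{t_{j-1}}bu\,dt\Big).
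$$
For $t_{j-1}\le t<t_j$, the right-hand side shows that
$$
\operatorname{Cov}\big(\eta-\mathbb E[\eta\mid\mathcal F_t]\big)=Z_j^{\mathsf T}\big(W(t)-W_j\big)Z_j. \tag{6}
$$
Apply Lemma 1 in the Appendix on $[t_{j-1},t_j]$ with $c=Z_j^{\mathsf T}b$. The Gramian there is $Z_j^{\mathsf T}G(t)Z_j$, because $Z_j^{\mathsf T}b=0$ almost everywhere after $t_j$. By (6), the integral in that lemma is the one in iii), which is therefore finite.

For the converse, we may assume that $\mathbb E\xi=0$. We construct a centered control on $[0,t_j)$, by induction on $j$, such that
$$
P_j(\operatorname{Cov}X^u)P_j=P_j\Sigma P_j. \tag{7}
$$
The left-hand side does not depend on the later values of $u$. For $j=0$, (7) is the hypothesis $S_0=0$. For $j=m$, it is the desired conclusion.

Assume (7) for $j-1$, and put $Y_0\triangleq\xi_j+\int_0^{t_{j-1}}bu\,dt$. Since $P_{j-1}Y_0=P_{j-1}\mathbb E_jX^u$, equation (5) and the induction hypothesis give
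$$
P_{j-1}(\operatorname{Cov}Y_0)P_{j-1}=P_{j-1}S_jP_{j-1}. \tag{8}
$$
Hence the subspace $\mathcal Y\triangleq\{v^{\mathsf T}Y_0:v\in\mathcal N_{j-1}\}$ of $\mathcal H_j$ has dimension $k\triangleq\operatorname{rank}(P_{j-1}S_jP_{j-1})$.

By i), $S_j$ induces an inner product on $\mathcal N_j/(\mathcal N_j\cap\ker S_j)$. The image of $\mathcal N_{j-1}$ in this quotient has dimension $k$. Lift an orthonormal basis of its orthogonal complement to $\mathcal N_j$. This gives a matrix $U$ with $\ell\triangleq\operatorname{rank}S_j-k$ columns such that
$$
U^{\mathsf T}S_jU=I_\ell,\qquad U^{\mathsf T}S_jP_{j-1}=0,\qquad
\mathcal N_j=\mathcal N_{j-1}\oplus\operatorname{range}Z_j\oplus\operatorname{range}U. \tag{9}
$$
We treat the last two summands in turn, omitting a step if its summand is trivial.

The vector $\eta=-Z_j^{\mathsf T}Y_0$ satisfies (6). By iii) and Lemma 1, there is an admissible $u'$ on $[t_{j-1},t_j)$ such that
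$$
Y_1\triangleq Y_0+\int_{t_{j-1}}^{t_j}bu'\,dt\quad\text{satisfies}\quad Z_j^{\mathsf T}Y_1=0.
$$
Since $Y_0$ is centered, we may subtract from $u'$ its mean.

Next, let $\mathcal D$ consist of the elements of $\mathcal H_j$ that are $\mathcal F_s$-measurable for some $s<t_j$. By martingale convergence, $\mathcal D$ is a dense subspace. By ii), $k+\ell\le\dim\mathcal H_j$. Lemma 2 in the Appendix then gives $\beta\in\mathcal D^\ell$ such that the entries of $U^{\mathsf T}Y_1+\beta$ are orthonormal and orthogonal to $\mathcal Y$.

Choose $s\in[t_{j-1},t_j)$ for which $\beta$ is $\mathcal F_s$-measurable, and put $L=[Z_j\ \ U]$. By (9), $L^{\mathsf T}G(s)L=\int_s^{t_j}L^{\mathsf T}bb^{\mathsf T}L\,dt$ is invertible. Define the centered admissible control
$$
u''(t)\triangleq\mathbf 1_{[s,t_j)}(t)\,b(t)^{\mathsf T}L\big(L^{\mathsf T}G(s)L\big)^{-1}\begin{bmatrix}0\\ \beta\end{bmatrix},
$$
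and take $u=u'+u''$ on $[t_{j-1},t_j)$. Then $Y_2\triangleq P_j\mathbb E_jX^u$ satisfies
$$
P_{j-1}Y_2=P_{j-1}Y_0,\qquad Z_j^{\mathsf T}Y_2=0,\qquad U^{\mathsf T}Y_2=U^{\mathsf T}Y_1+\beta.
$$
In view of (8), (9), and $S_jZ_j=0$, the bilinear forms $\operatorname{Cov}Y_2$ and $S_j$ agree on every pair of summands in (9). Hence $\operatorname{Cov}Y_2=S_j$, and (5) yields (7). ∎

**Corollary 1.** *Consider (1) with full state information. Then*
$$
W_0=\Phi(T,0)\Sigma_0\Phi(T,0)^{\mathsf T}+\int_0^T\bar D\bar D^{\mathsf T}dt,\qquad W_j=\int_{t_j}^T\bar D\bar D^{\mathsf T}dt\quad(j\ge1),
$$
*and condition iii) of Theorem 1 is equivalent to*
$$
\int_{t_{j-1}}^{t_j}\operatorname{trace}\big[\bar D(t)^{\mathsf T}Q_j(t)\bar D(t)\big]dt<\infty. \tag{10}
$$
*Condition ii) holds automatically if $\Sigma_0\succ0$ or if $L^2(\mathcal F_0)$ is infinite-dimensional.*

**Proof:** We have $\xi-\mathbb E[\xi\mid\mathcal F_t]=\int_t^T\bar D\,dw$, which gives the formulas. Since $\dot Q_j=Q_jbb^{\mathsf T}Q_j$, Tonelli's theorem turns the integral in iii) into
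$$
\int_{t_{j-1}}^{t_j}\operatorname{trace}\big[\bar D(s)^{\mathsf T}\big(Q_j(s)-Q_j(t_{j-1})\big)\bar D(s)\big]ds.
$$
This differs from (10) by a finite amount. Under either of the last two hypotheses, $\dim\mathcal H_j\ge n$. ∎

**Remark 1.** Suppose that $(\mathcal F_t)$ is generated by $x^0$ and that $\mathbb Ex(0)=0$. By (14) in the Appendix, the control $u'$ above is
$$
u'(t)=-b(t)^{\mathsf T}Q_j(t)\Big(\Phi(T,t)x(t)-\int_{t_{j-1}}^tbu''\,d\tau\Big).
$$
Before time $s$ this is a state feedback, so $x^0$, and hence $\beta$, can be recovered from the observed states. The constructed control thus depends on the state history alone, as required in [6, Problem 3].

**Remark 2.** For (3), the times $t_j$ are integers and $W(t)=W_j$ on $[t_j-1,t_j)$, so iii) always holds. Randomization removes ii), and for white noise Theorem 1 then reduces to [6, Theorem 3]. Without randomization, ii) can be active. For instance, if there is no noise and the controller knows only an initial state taking $k$ values, then $\dim\mathcal H_j=k-1$.

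### 3.2 Boundary of the Reachable Set

Consider (1) with $n=2$, full state information, $\Sigma_0\succ0$, and $G(t)\succ0$ for all $t<T$. Then $m=1$, $\mathcal N_0=\{0\}$, and $S_1=\Sigma$. Put $v_\theta=(\cos\theta,\sin\theta)^{\mathsf T}$ for $\theta\in\mathbb T\triangleq\mathbb R/\pi\mathbb Z$. By Corollary 1, every $\Sigma\succ0$ is reachable. A matrix $\Sigma\succeq0$ with kernel spanned by $v_\theta$ is reachable if and only if $\theta$ lies in
$$
\Theta\triangleq\Big\{\theta\in\mathbb T:\int_0^T\frac{|\bar D(t)^{\mathsf T}v_\theta|^2}{v_\theta^{\mathsf T}G(t)v_\theta}\,dt<\infty\Big\}. \tag{11}
$$

**Theorem 2.** *A subset of $\mathbb T$ is the set $\Theta$ of such a system if and only if it is a countable union of closed sets. Every such subset occurs with $T=1$, $A=0$, and $B,D\in C^\infty([0,1];\mathbb R^{2\times2})$.*

**Proof:** By Fatou's lemma, the integral in (11) is lower semicontinuous in $\theta$. Its sublevel sets are closed, which proves necessity.

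Conversely, let $F=\bigcup_kF_k$, where the $F_k$ are closed and increasing. The function $\sum_k\mathbf 1_{\mathbb T\setminus F_k}$ is lower semicontinuous and is finite exactly on $F$. It is therefore an increasing limit of nonnegative continuous functions, and so equals $\sum_kf_k$ with $f_k\ge0$ continuous.

After normalization, the kernels $(\varepsilon^2+\sin^2\theta)^{-1}$ form an approximate identity on $\mathbb T$ as $\varepsilon\to0$. Convolving and taking Riemann sums, we approximate $f_k$ uniformly within $2^{-k}$ by a finite nonnegative combination of translates of such kernels. Listing all the terms gives $c_i\ge0$, $\varepsilon_i\in(0,1]$, and $\theta_i\in\mathbb T$ such that
$$
\sum_{i\ge1}\frac{c_i}{\varepsilon_i^2+\sin^2(\theta-\theta_i)}<\infty\iff\theta\in F. \tag{12}
$$

Choose $g_i>0$ recursively so that $2g_{i+1}\le g_i\varepsilon_i^2$ and $g_i(1+c_i)\le e^{-i^2}$. With $a_i=v_{\theta_i+\pi/2}$, define
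$$
G_i\triangleq g_i\big(\varepsilon_i^2I+a_ia_i^{\mathsf T}\big).
$$
Then $G_i\succeq g_i\varepsilon_i^2I\succeq2g_{i+1}I\succeq G_{i+1}\succ0$, and $G_i\to0$.

Let $\varphi_i$ and $\psi_i$ be rescaled copies of one smooth bump function, with unit $L^2$ norm, supported inside the first and second halves of $[1-2^{1-i},1-2^{-i}]$, respectively. Set
$$
D=\sum_i\sqrt{c_ig_i}\,\varphi_iI,\qquad B=\sum_i\psi_i\,(G_i-G_{i+1})^{1/2}.
$$
On the $i$th interval, the derivatives of order $k$ are $O(e^{-i^2/2}2^{i(k+1/2)})$. Hence $B$ and $D$ are smooth on $[0,1]$. Moreover, $G(t)\succ0$ for $t<1$, and $G(t)=G_i$ on the support of $\varphi_i$. The integral in (11) is therefore the series in (12), so $\Theta=F$. ∎

In particular, $\Theta$ may be a Cantor set or a countable dense set. Even for smooth coefficients, (10) cannot be replaced by finitely many polynomial or rank conditions on $\Sigma$.

### 3.3 Controllability of the State Covariance

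Part a) below is the criterion of [6, Theorem 7], here for $L^2$ coefficients. Part b) extends it to singular targets.

**Theorem 3.** *Consider (1) with full state information and $\Sigma_0\succ0$.*

*a) Every $\Sigma\succ0$ is reachable if and only if*
$$
G(0)\succ0\quad\text{and}\quad\operatorname{range}\bar D(t)\subseteq\operatorname{range}G(t)\ \text{ for almost every }t. \tag{13}
$$

*b) Every $\Sigma\succeq0$ is reachable if and only if (13) holds and*
$$
\int_0^T\operatorname{trace}\big[\bar D(t)^{\mathsf T}G(t)^+\bar D(t)\big]dt<\infty.
$$

**Proof:** Since the spaces $\mathcal N_j$ increase, (13) says that $P_0=0$ and $P_jW_jP_j=0$ for all $j\ge1$. Applying Theorem 1 to $\Sigma=\varepsilon I$ for all $\varepsilon>0$ shows that this is necessary. Conversely, under (13) we have $S_j=P_j\Sigma P_j$, and $Q_j=0$ when $\Sigma\succ0$. This proves a).

For b), assume (13), and let $t\in[t_{j-1},t_j)$ and $\delta\in\operatorname{range}G(t)$. Then
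$$
\delta^{\mathsf T}G(t)^+\delta=\sup_{v\in\mathcal N_{j-1}^\perp}\big(2v^{\mathsf T}\delta-v^{\mathsf T}G(t)v\big).
$$
The supremum is unchanged if $v$ ranges over $\mathbb R^n$, whereas the supremum over $\operatorname{range}Z_j$ is $\delta^{\mathsf T}Q_j(t)\delta$. Thus the integral condition implies (10) for every $\Sigma\succeq0$.

For necessity, take $\Sigma=0$ and $\operatorname{range}Z_j=\mathcal N_j\cap\mathcal N_{j-1}^\perp$. Write $v=v_1+v_2$ with $v_1\in\operatorname{range}Z_j$ and $v_2\in\mathcal N_j^\perp$. For some $\lambda>0$ independent of $t$,
$$
v^{\mathsf T}G(t)v\ge v^{\mathsf T}G(t_j)v\ge\lambda|v_2|^2,\qquad
v_1^{\mathsf T}G(t)v_1\le2v^{\mathsf T}G(t)v+2\|G(0)\||v_2|^2.
$$
Hence $v_1^{\mathsf T}G(t)v_1+|v_2|^2\le Cv^{\mathsf T}G(t)v$, with $C$ independent of $t$. The variational formula gives
$$
\delta^{\mathsf T}G(t)^+\delta\le C\big(\delta^{\mathsf T}Q_j(t)\delta+|\delta|^2\big).
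$$
Apply this to the columns of $\bar D(t)$, use (10), and note that $G(t)^+=0$ for $t\ge t_m$. ∎

## 4 Higher Moments

We now address Problem 3. We first write down the analogue of the projected covariance conditions, and then determine when it describes the reachable moments.

**Assumption 1.** The model comes from (1) with Brownian noise, or from (3) with independent standard Gaussian noise. The initial state is Gaussian, possibly degenerate, and independent of the noise. The filtration is generated by the uncontrolled state and an independent uniform random variable known at time $0$.

### 4.1 Reachability of Higher Moments

Fix an integer $r\ge2$. We identify a vector $y$ of moments of orders $1,\dots,r$ with a linear functional on polynomials of degree at most $r$, normalized by $y(1)=1$. Let $\operatorname{mom}\mu$ be the moment vector of a law $\mu$. Let $\mathcal R^{(r)}$ be the set of moment vectors of those $X^u$, with $u$ admissible, that lie in $L^r$.

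Let $\gamma_j$ be the centered Gaussian law with covariance $P_jW_jP_j$. Below, $\nu_j$ denotes a law on $\mathcal N_j$ with finite moments of order $r$, and $\nu_0$ is always the point mass at $P_0\xi_0$. Write $P_j\mu$ for the image of $\mu$ under $P_j$, and put $(P_jy)(f)=y(f\circ P_j)$. Define
$$
\begin{aligned}
\mathcal K&\triangleq\{\mu:\ \text{for each }j=0,\dots,m,\ P_j\mu=\nu_j*\gamma_j\text{ for some }\nu_j\},\\
\mathcal T^{(r)}&\triangleq\{y:\ \text{for each }j=0,\dots,m,\ P_jy=\operatorname{mom}(\nu_j*\gamma_j)\text{ for some }\nu_j\}.
\end{aligned}
$$
For $r=2$, membership in $\mathcal T^{(r)}$ means that the mean is reachable, $S_0=0$, and $S_j\succeq0$. Thus $\mathcal T^{(r)}$ is the higher-order counterpart of [6, Theorem 3].

The set $\mathcal K$ is convex, and Lemma 3 in the Appendix gives
$$
\operatorname{ri}(\operatorname{mom}\mathcal K)\subseteq\mathcal R^{(r)}\subseteq\operatorname{mom}\mathcal K\subseteq\mathcal T^{(r)}.
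$$
In particular, $\operatorname{cl}\mathcal R^{(r)}=\operatorname{cl}(\operatorname{mom}\mathcal K)$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. We use three classical facts.

- Every law on $\mathbb R^k$ with finite moments of order $r$ has the same moments up to that order as a law with at most $\binom{k+r}{r}$ atoms [10].
- A set defined by a first-order formula from semialgebraic sets is semialgebraic [11, Section 2.2]. This covers projections, closures, and graphs of infima.
- A function on a half-line $(a_0,\infty)$ with semialgebraic graph grows at most polynomially at infinity [11, Proposition 2.6.1].

**Theorem 4.** *Let Assumption 1 hold. For each $r\ge4$, the following are equivalent.*

*i) $\operatorname{cl}\mathcal R^{(r)}=\operatorname{cl}\mathcal T^{(r)}$.*

*ii) $\operatorname{cl}\mathcal R^{(r)}$ is semialgebraic.*

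*iii) $P_j(W_j-W_m)P_j=0$ for $j=0,\dots,m-1$.*

*Regardless of iii), statements i) and ii) hold for $r=2$, and they hold for $r=3$ if $G(0)\succ0$.*

**Proof:** By the first fact, the laws $\nu_j$ in the definition of $\mathcal T^{(r)}$ can be taken to have a bounded number of atoms. The moments of $\nu_j*\gamma_j$ are polynomials in the atoms and their weights. By the second fact, $\mathcal T^{(r)}$ and its closure are semialgebraic. Hence i) implies ii), for every $r$.

Assume iii), and let $y\in\mathcal T^{(r)}$. Then $y=\operatorname{mom}\mu$ with $\mu=\nu_m*\gamma_m$. By iii), $P_j\mu=(P_j\nu_m)*\gamma_j$ for every $j$. For $j=0$, this law has mean $P_0\xi_0$ and covariance $P_0W_0P_0$, which forces $P_0\nu_m=\nu_0$. Thus $\mu\in\mathcal K$, and i) follows.

To prove that ii) implies iii), suppose that there are $j<m$ and $v\in\mathcal N_j$ with
$$
\sigma^2\triangleq v^{\mathsf T}(W_j-W_m)v>0.
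$$
Choose a unit vector $e\perp\mathcal N_{m-1}$. For $a\in\mathbb R$, consider the quartic polynomial
$$
q_a(z)\triangleq\big((e^{\mathsf T}z)^2-v^{\mathsf T}z-a\big)^2\ \ge\ (v^{\mathsf T}z+a)_-^2.
$$
Convolution with $\gamma_m$ preserves the leading homogeneous part of a polynomial, so it is a linear bijection on polynomials of degree at most four. Define $p_a$ by $p_a*\gamma_m=q_a$. Its coefficients are polynomials in $a$. Put
$$
\phi(a)\triangleq\inf\big\{y(p_a):\ y\in\operatorname{cl}\mathcal R^{(r)},\ y(v^{\mathsf T}z)=v^{\mathsf T}\xi_0\big\}.
$$
We show that $\phi$ is positive but decays faster than every power of $a$.

Let $\mu\in\mathcal K$ and $y=\operatorname{mom}\mu$, so that $y(p_a)=\int q_a\,d\nu_m$. Project the identities $\mu=\nu_m*\gamma_m$ and $P_j\mu=\nu_j*\gamma_j$ onto $v$, and cancel the nonvanishing Gaussian characteristic functions. It follows that, under $\nu_m$, the variable $v^{\mathsf T}z$ has the law of $\alpha+\sigma\chi$, where $\chi$ is standard normal and independent of $\alpha$. Jensen's inequality, applied to $\alpha$, gives
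$$
y(p_a)\ge\mathbb E\big(y(v^{\mathsf T}z)+a+\sigma\chi\big)_-^2. \tag{$*$}
$$
Both sides are continuous in $y$, so $(*)$ holds on $\operatorname{cl}\mathcal R^{(r)}$. Hence $\phi(a)>0$.

For an upper bound, define
$$
z_a\triangleq P_{m-1}\xi_m+e\sqrt{(v^{\mathsf T}\xi_m+a)_+},\qquad X_a\triangleq z_a+(\xi-\xi_m).
$$
The two summands of $X_a$ are independent, and $P_{m-1}X_a=P_{m-1}\xi$. Therefore the law of $X_a$ belongs to $\mathcal K$, with $\nu_m$ the law of $z_a$, and $\mathbb Ev^{\mathsf T}X_a=v^{\mathsf T}\xi_0$. Consequently,
$$
0<\phi(a)\le\mathbb Eq_a(z_a)=\mathbb E(v^{\mathsf T}\xi_m+a)_-^2.
$$
Since $\xi_m$ is Gaussian, the last expression is $o(a^{-k})$ as $a\to\infty$, for every $k$. If ii) held, $1/\phi$ would be semialgebraic by the second fact, contradicting the third.

Finally, let $r\in\{2,3\}$ and $y\in\mathcal T^{(r)}$. The Gaussian law $\mu$ with the mean and covariance of $y$ belongs to $\mathcal K$. This settles $r=2$.

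If $r=3$ and $G(0)\succ0$, then $P_0=0$, so $\mathcal K$ is closed under convolution with finitely supported laws. Convolve $\mu$ with the law that gives mass $1-\varepsilon$ to $0$ and mass $\varepsilon$ to $\varepsilon^{-1/3}v$, where $v\in\mathbb R^n$. In the limit $\varepsilon\to0$, this preserves the moments of orders one and two and adds $v^{\otimes3}$ to the third moment tensor. Every real symmetric tensor of order three is a finite sum of such cubes, since the cubes span and real coefficients can be absorbed into $v$. Hence $y\in\operatorname{cl}(\operatorname{mom}\mathcal K)$. ∎

**Remark 3.** For (1), condition iii) says that $P_0\Phi(T,0)\Sigma_0=0$ and $\operatorname{range}\bar D(t)\subseteq\operatorname{range}G(t)$ for almost every $t<t_m$. It fails exactly when randomness enters a direction that can no longer be controlled while another direction still can. In that case, for $r\ge4$, neither $\mathcal R^{(r)}$ nor its closure is a projection of the feasible set of a finite-dimensional semi-definite program.

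### 4.2 Controllability of Higher Moments

Unlike reachability, controllability behaves in the same way at every order.

**Corollary 2.** *Consider (1) under Assumption 1, with $\Sigma_0\succ0$, and fix $r\ge2$. Then $\mathcal R^{(r)}$ contains the interior of the set of moment vectors of all laws with finite $r$th moment if and only if (13) holds.*

**Proof:** Under (13), $P_0=0$ and each $\gamma_j$ is a point mass. Hence $\mathcal K$ contains all these laws, and Lemma 3 applies. Conversely, the moment vector of a nondegenerate Gaussian law is an interior point. Indeed, a supporting hyperplane there would give a nonzero nonnegative polynomial with zero integral. Thus every $\Sigma\succ0$ is reachable, and Theorem 3 gives (13). ∎

## 5 Example

Let $T=2$, $A=0$, and $\Sigma_0\succ0$, with full state information. Suppose that the first actuator stops at time $1$:
$$
B(t)=\begin{bmatrix}\mathbf 1_{[0,1)}(t)&0\\0&1\end{bmatrix},\qquad D=\begin{bmatrix}1\\1\end{bmatrix}.
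$$
Then $G(t)=\operatorname{diag}((1-t)_+,\,2-t)$, so $t_1=1$, $t_2=2$, and $\mathcal N_1$ is the first coordinate axis. The matrix inequalities are $\Sigma_{11}\ge1$ and $\Sigma\succeq0$.

If $\Sigma_{11}=1$, the integral (10) for $j=1$ is $\int_0^1(1-t)^{-1}dt=\infty$. If $\Sigma_{11}>1$ and $\ker\Sigma$ is spanned by $v\ne0$, then $v_2\ne0$, and the integral for $j=2$ is
$$
\int_1^2\frac{(v_1+v_2)^2}{v_2^2(2-t)}\,dt.
$$
It is finite exactly when $v_1+v_2=0$. Therefore
$$
\mathcal R=\{\Sigma\succ0:\Sigma_{11}>1\}\ \cup\ \Big\{s\begin{bmatrix}1&1\\1&1\end{bmatrix}:s>1\Big\}.
$$
This set is neither open nor closed. Its singular elements lie outside the bound of [6, Theorem 5]. That bound relies on an invertible closed-loop transition matrix, so it covers integrable closed-loop coefficients but not every control of finite energy.

Under Assumption 1, condition iii) of Theorem 4 fails for $j=1$. Inequality $(*)$ with $a=0$ reads
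$$
\mathbb E\big(x_2(2)^2-x_1(2)\big)^2\ge\mathbb E\big(\mathbb Ex_1(2)+\chi\big)_-^2.
$$
The moments of $(s^2\chi^2,s\chi)$ violate it for every $s>0$, since the left-hand side is then zero.

Nevertheless, these moments belong to $\mathcal T^{(4)}$ for large $s$. The only nontrivial condition is that for $j=1$. After scaling, it asks that the first four moments of $\chi^2$ be those of some law convolved with a Gaussian of variance $s^{-4}$. Since $\chi^2$ has infinite support, its moment vector is interior to the set of moment vectors on $\mathbb R$. The linear map that undoes the convolution on moments tends to the identity as $s\to\infty$, so the condition holds for large $s$.

## 6 Concluding Remarks

We have determined the covariances reachable with finite energy for linear systems with deterministic coefficients, additive square-integrable disturbances, and information that does not depend on the control. Compared with the randomized discrete-time case, two further conditions appear. A rank bound reflects the randomness available to the controller, and an integral test decides which boundary points are attained. For Gaussian systems with full state information and randomized controls, the projected conditions extend to moments of order four and higher, up to closure, exactly under condition iii) of Theorem 4.

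We have not determined which points on the relative boundary of $\operatorname{mom}\mathcal K$ are reachable when $r\ge3$. Higher moments under non-Gaussian noise are also outside the scope of Theorem 4.

## A Appendix

The scalar case $c\equiv1$ of the first lemma is known [12]; see also [13]. Controls of the form used below appear in [14] for Brownian filtrations. We prove the matrix version for a general filtration by adapting Hardy's inequality.

**Lemma 1.** *Let $c\in L^2([a,\tau];\mathbb R^{k\times p})$ be deterministic, with $\Gamma(t)\triangleq\int_t^\tau cc^{\mathsf T}ds\succ0$ for $a\le t<\tau$. Let $\eta$ be a square-integrable random vector, and let $\eta_t$ be a right-continuous version of $\mathbb E[\eta\mid\mathcal F_t]$. There is an admissible $u$ with $\int_a^\tau cu\,dt=\eta$ if and only if*
$$
J\triangleq\int_a^\tau\mathbb E\big|c(t)^{\mathsf T}\Gamma(t)^{-1}(\eta-\eta_t)\big|^2dt<\infty.
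$$
*In that case, $u$ can be chosen to satisfy*
$$
u(t)=c(t)^{\mathsf T}\Gamma(t)^{-1}\Big(\eta_t-\int_a^tcu\,ds\Big). \tag{14}
$$

**Proof:** For $f\in L^2([a,\tau];\mathbb R^p)$, define
$$
y_f(t)=\int_t^\tau cf\,ds,\qquad Hf=c^{\mathsf T}\Gamma^{-1}y_f,\qquad V=y_f^{\mathsf T}\Gamma^{-1}y_f.
$$
The number $V(t)$ is the squared norm of the projection of $f$ onto the span of the rows of $c$ in $L^2[t,\tau]$. Hence $0\le V(t)\le\int_t^\tau|f|^2ds$. Differentiation gives $\dot V=|Hf-f|^2-|f|^2$. Integrating, we obtain
$$
\|Hf-f\|^2=\|f\|^2-V(a),
$$
so $\|H\|\le2$. The adjoint of $H$ is
$$
(H^*g)(t)=c(t)^{\mathsf T}\int_a^t\Gamma^{-1}cg\,ds.
$$
This follows from Fubini's theorem when $g$ vanishes near $\tau$, and by truncation in general. Since $H(c^{\mathsf T}v)=c^{\mathsf T}v$ for every constant vector $v$, we have
$$
\int_a^\tau c\,(g-H^*g)\,dt=0\qquad\text{for all }g\in L^2. \tag{15}
$$

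If $\eta=\int_a^\tau cu\,dt$ with $u$ admissible, then $\eta-\eta_t=y_u(t)-\mathbb E[y_u(t)\mid\mathcal F_t]$. Therefore $J\le\mathbb E\|Hu\|^2\le4\,\mathbb E\|u\|^2<\infty$.

Conversely, suppose that $J<\infty$. Define, pathwise,
$$
g(t)=c(t)^{\mathsf T}\Gamma(t)^{-1}(\eta_t-\eta),\qquad u=g-H^*g+c^{\mathsf T}\Gamma(a)^{-1}\eta.
$$
Since $\mathbb E\|g\|^2=J$, the process $u$ has finite expected energy. By (15), $\int_a^\tau cu\,dt=\eta$. Because $\frac d{dt}\Gamma^{-1}=\Gamma^{-1}cc^{\mathsf T}\Gamma^{-1}$, the terms of $u$ containing $\eta$ cancel, leaving
$$
u(t)=c(t)^{\mathsf T}\big(\Gamma(t)^{-1}\eta_t-K(t)\big),\qquad K(t)\triangleq\int_a^t\Gamma^{-1}cc^{\mathsf T}\Gamma^{-1}\eta_s\,ds.
$$
Thus $u$ is progressively measurable. Finally, $\frac d{dt}(\Gamma K)=cu$ and $K(a)=0$, which gives (14). ∎

**Lemma 2.** *Let $\mathcal D$ be a dense linear subspace of a real Hilbert space $\mathcal H$, and let $\mathcal Y\subseteq\mathcal H$ be a finite-dimensional subspace with $\dim\mathcal Y+\ell\le\dim\mathcal H$. For any $a_1,\dots,a_\ell\in\mathcal H$, there are orthonormal vectors $e_i\in a_i+\mathcal D$ that are orthogonal to $\mathcal Y$.*

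**Proof:** It suffices to find $e_1$, since we may then add it to $\mathcal Y$ and repeat. Let $\pi$ be the orthogonal projection onto $\mathcal Y$. The subspace $\pi\mathcal D$ is dense in $\mathcal Y$, hence equal to it. Choose a linear map $R:\mathcal Y\to\mathcal D$ with $\pi R=I$. It is bounded because $\mathcal Y$ is finite-dimensional.

Given $h\in\mathcal Y^\perp$, take $h_k\in a_1+\mathcal D$ with $h_k\to h$. Then $h_k-R\pi h_k$ lies in $(a_1+\mathcal D)\cap\mathcal Y^\perp$ and converges to $h$. This convex set is therefore dense in $\mathcal Y^\perp\ne\{0\}$. It contains a vector of norm less than one and a vector of norm greater than one, and hence a unit vector. ∎

The last lemma uses standard coupling and deconvolution arguments.

**Lemma 3.** *Under Assumption 1, $\operatorname{ri}(\operatorname{mom}\mathcal K)\subseteq\mathcal R^{(r)}\subseteq\operatorname{mom}\mathcal K$.*

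**Proof:** Under Assumption 1, the two terms in (4) are independent, and the second has law $\gamma_j$. This proves the second inclusion.

For the first, split the uniform variable of Assumption 1 into independent uniform variables $\zeta_0,\dots,\zeta_m$. The increments $\xi_1-\xi_0,\dots,\xi_m-\xi_{m-1},\xi-\xi_m$ are Gaussian, and they are independent of one another and of the $\zeta_j$.

Let $\mu\in\mathcal K$. Comparing the two expressions for $P_{j-1}\mu$ and cancelling Gaussian characteristic functions gives
$$
P_{j-1}\nu_j=\nu_{j-1}*\operatorname{Law}\big(P_{j-1}(\xi_j-\xi_{j-1})\big).
$$
Start from $\eta_0=P_0\xi_0$. Disintegrate $\nu_j$ along $P_{j-1}$, and sample the conditional law using $\zeta_j$. This produces, recursively, a function $\eta_j$ of $\xi_1,\dots,\xi_j,\zeta_1,\dots,\zeta_j$ with law $\nu_j$ such that
$$
P_{j-1}\eta_j=\eta_{j-1}+P_{j-1}(\xi_j-\xi_{j-1}).
$$
Put $\Delta=\eta_m-\xi_m$. Then $\xi+\Delta$ has law $\nu_m*\gamma_m=\mu$, so $\Delta\in L^r$. Downward induction gives $P_j\Delta=P_j(\eta_j-\xi_j)$. Hence $P_0\Delta=0$, and $\Delta_j\triangleq(P_j-P_{j-1})\Delta$ is $\mathcal F_{t_j-}$-measurable.

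For $s_j\in[t_{j-1},t_j)$, the vector $\Delta_j$ takes values in $\mathcal N_{j-1}^\perp=\operatorname{range}G(s_j)$. The admissible control
$$
u(t)=\sum_{j=1}^m\mathbf 1_{[s_j,T]}(t)\,b(t)^{\mathsf T}G(s_j)^+\,\mathbb E[\Delta_j\mid\mathcal F_{s_j}]
$$
therefore gives $X^u=\xi+\sum_j\mathbb E[\Delta_j\mid\mathcal F_{s_j}]$. By martingale convergence, $X^u\to\xi+\Delta$ in $L^r$ as $s_j\uparrow t_j$.

Let $\mathcal C$ be the convex hull of the moment vectors produced by all these controls, as $\mu$ and the $s_j$ vary. None of the controls involves $\zeta_0$, so $\zeta_0$ can select among finitely many of them with prescribed probabilities. Thus
$$
\mathcal C\subseteq\mathcal R^{(r)}\subseteq\operatorname{mom}\mathcal K\subseteq\operatorname{cl}\mathcal C.
$$
Finite-dimensional convex sets with the same closure have the same relative interior. Hence $\operatorname{ri}(\operatorname{mom}\mathcal K)=\operatorname{ri}\mathcal C\subseteq\mathcal R^{(r)}$. ∎
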